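# A Sharp Maximum Principle for the Horn–Schunck Optical Flow Algorithm in Dimension Two, and Its Failure in Higher Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $n$-dimensional image, the brightness constraints at $n$ points with independent gradients determine one velocity, which we call a vertex. Every Lucas–Kanade estimate lies in the convex hull of the vertices. We ask how far from them the Horn–Schunck (HS) flow can be. Suppose that the discrete problem is well-posed and that the vertices lie in a ball of radius $R$. For $n=2$, we prove that the flow lies in the concentric ball of radius $3R$, whatever the image size and the regularization weight, and that the constant $3$ is optimal. For $n\ge3$, no constant works. If any $n$ constraints have a common solution in the ball, which is automatic in general position, then the worst case on a cubic lattice of side $L$ is of exact order $LR$, for each fixed dimension and standard discrete Laplacian. The lower bounds are realized by real-valued images with finite-difference gradients.

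**Key words.** optical flow, Horn–Schunck algorithm, maximum principle, successive projections

**AMS subject classifications.** 68U10, 65F10, 65N12, 52A10, 52A35

## 1. Introduction

The conservation of brightness gives one linear equation for the velocity at each point of an image. In dimension $n$, therefore, $n$ points are needed to determine a velocity, known as their intersection of constraints [1]. The Lucas–Kanade method [11] combines many points by weighted least squares, and its output is always an average of such intersections [5]. The Horn–Schunck (HS) method [9] couples the points through a smoothness term instead.

Le Tarnec, Destrempes, Cloutier, and Garcia [10] proved that the HS iterations converge, in every dimension, as soon as one intersection of constraints exists. They also refuted the claim of [13] that an HS step is a strict contraction in the maximum norm. Their own proof uses the Euclidean norm and compactness, and does not say how large the limit is.

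This suggests the following question. *If all the intersections of constraints are small, must the HS flow be small at every point?* Equivalently, can the smoothness term create a motion much faster than any Lucas–Kanade estimate from the same data?

Unlike convergence, the answer depends on the dimension. The largest possible amplification is $1$ for $n=1$, and its supremum is exactly $3$ for $n=2$. For $n\ge3$ it is unbounded. Under a nondegeneracy condition, and for a fixed standard discrete Laplacian, it is of the order of the side length of a cubic image.

In section 2, we recall the HS scheme. Section 3 discusses earlier bounds, and section 4 states our results. The upper bounds are proved in section 5. Sections 6 and 7 construct images showing that they are sharp. Appendix A collects facts about the discrete Laplacian. Appendix B treats nonquadratic energies and degenerate data.

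## 2. Statement of the problem

We use the framework of [10]. The lattice $\Lambda=\prod_{\ell=1}^n\{0,\dots,N_\ell-1\}$ has $N\ge2$ points, and $L=\max_\ell N_\ell$. At $i\in\Lambda$, we write $g_i=\nabla I_i\in\mathbb R^n$ for the intensity gradient and $b_i=-I_{t,i}$ for the negative of the time derivative. When $g_i=0$, the value of $b_i$ plays no role, and we set it to $0$.

We denote the Euclidean norm by $|\cdot|$, the standard basis by $e_1,\dots,e_n$, and the identity matrix by $\mathcal I$. For a displacement field $u=(u_i)$, we put $\|u\|_\infty=\max_i|u_i|$.

The discrete Laplacian is a positive multiple of $M-\mathcal I$, where $M(u)_i=\sum_j\lambda_{ij}u_j$ with $\lambda_{ij}\ge0$. We always assume the hypotheses of [10]:

- (H1) $\lambda_{ij}=\lambda_{ji}$.
- (H2) $\sum_j\lambda_{ij}=1$.
- (H3) The graph whose edges are the pairs with $\lambda_{ij}\neq0$ is connected.

We call $M$ *standard* if

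$$M(u)_i=\sum_{s\in\{-1,0,1\}^n\setminus\{0\}}\gamma_{\|s\|_1}\,u_{[i+s]}.\tag{2.1}$$

Here $[j]$ is the point of $\Lambda$ nearest to $j$, the coefficients are nonnegative with total sum $1$, and $\gamma_1>0$. These are the operators of [10, section 6], and they include that of Horn and Schunck. They satisfy (H1)–(H3) by [10, section 7].

Given $\alpha>0$, the HS system is

$$\alpha\,(M(u)_i-u_i)=(g_i\cdot u_i-b_i)\,g_i,\qquad i\in\Lambda.\tag{2.2}$$

Its solutions are the minimizers of

$$E(u)=D(u)+\frac1\alpha\sum_i(g_i\cdot u_i-b_i)^2,\qquad D(u)=\frac12\sum_{i,j}\lambda_{ij}|u_i-u_j|^2.\tag{2.3}$$

The HS iterations are

$$u_i^{k+1}=Q_i\big(M(u^k)_i\big),\qquad Q_i(v)=v-\frac{g_i\cdot v-b_i}{\alpha+|g_i|^2}\,g_i.\tag{2.4}$$

We call the problem *well-posed* if the $g_i$ span $\mathbb R^n$. By [10, Theorem 4.1], the system (2.2) then has a unique solution, the *HS flow*, and (2.4) converges to it.

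For $g_i\ne0$, the *constraint* at $i$ is the hyperplane $H_i=\{v:g_i\cdot v=b_i\}$. Let $\pi_i$ be the orthogonal projection onto it. Then

$$Q_i(v)=\frac{\alpha\,v+|g_i|^2\,\pi_i(v)}{\alpha+|g_i|^2}.\tag{2.5}$$

In particular, the step (2.4) is nonexpansive for $\|\cdot\|_\infty$. A *vertex* is the common point of $n$ constraints with independent gradients. Our problem is to bound the HS flow in terms of a ball containing the vertices.

## 3. Previous bounds

Well-posedness of the continuous problem was proved in [15], and error estimates in integral norms are discussed in [6]. These results do not compare the flow pointwise with the vertices.

For weighted least squares, the comparison is classical. If $\sum_iw_i(g_i\cdot v-b_i)^2$, with $w_i\ge0$, has a unique minimizer $v$, then $v$ is a convex combination of vertices [5]. This does not apply to (2.3), where each point has its own velocity.

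The closest results concern successive projections. Aharoni, Duchet, and Wajnryb [2] proved that projections onto finitely many hyperplanes, taken in any order, remain bounded. Meshulam [12] gave a proof with estimates depending on the family. Recent extensions are due to Bauschke and Tung [4] and to Reem and Censor [14]. Both of these papers pass from projections to their averages by convexity, as we do below.

In the plane, Bárány, Goodman, and Pollack [3] proved boundedness for a possibly infinite family of nonparallel lines whose intersection points form a bounded set. This is the qualitative precursor of Lemma 5.2. We rely on the account of [3] given in [14], and make no claim about the constant that its proof yields. Lemma 5.2 allows parallel lines and has the optimal constant, of which we know no earlier determination.

Examples for freely chosen sequences of projections do not by themselves give lower bounds for the HS flow. The latter is a fixed point, its averaging operator is symmetric and prescribed, and its normals are the gradients of an image. The constructions of sections 6 and 7 respect these restrictions.

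## 4. Statement of the main result

Let $B$ be a closed ball with center $c$ and radius $R>0$. We consider two conditions:

- (V) Every vertex lies in $B$.
- (V+) Any $n$ constraints, not necessarily distinct, have a common point in $B$.

Condition (V+) implies (V). For a well-posed problem, they are equivalent if any $n$ distinct constraints have independent normals.

**Theorem 4.1.** *Assume that the problem is well-posed, and let $\alpha>0$ be arbitrary. Let $u$ be the HS flow, or any iterate of (2.4) started from the uniform field $c$.*

1. *Under (V), we have $\|u-c\|_\infty\le R$ if $n=1$, and $\|u-c\|_\infty\le3R$ if $n=2$.*
2. *Under (V+), if $n\ge3$ and $M$ is standard, we have $\|u-c\|_\infty\le 2^{n/2+3}\gamma_1^{-1/2}LR$.*

By nonexpansiveness, another initial field $u^0$ adds at most $\|u^0-c\|_\infty$ to these bounds. In part 2, (V+) cannot be replaced by (V); see Appendix B.

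On the cubic lattice $\{0,\dots,L-1\}^n$, we say that the data *come from an image* if

$$g_i=(I_{i+e_\ell}-I_i)_{1\le\ell\le n}$$

for a real array $I$ on $\{0,\dots,L\}^n$. The numbers $b_i$ are unrestricted, since they are determined by the second frame.

**Theorem 4.2.** *Fix $\alpha>0$ and the coefficients of a standard operator.*

1. *Let $n=2$ and $\delta>0$. On some square lattice, there are well-posed data, coming from an image and satisfying (V+) for some ball $B$, whose HS flow satisfies $\|u-c\|_\infty>(3-\delta)R$.*
2. *Let $n\ge3$ and $L\ge300\gamma_1^{-1/2}$. On the cubic lattice of side $L$, there are well-posed data, coming from an image and satisfying (V+) for some ball $B$, whose HS flow satisfies $|u_i-c|\ge\gamma_1^{1/2}LR/640$ at every point $i$.*

For an application, suppose that a well-posed planar problem has integer gradients of norm at most $q$. Suppose also that a translation $c$ explains the data up to errors $|g_i\cdot c-b_i|\le\varepsilon$. Cramer's rule gives (V) with $R=2q\varepsilon$. Hence the flow is within $6q\varepsilon$ of $c$ everywhere, however large the image.

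## 5. Proof of the main result

Dividing $g_i$ and $b_i$ by $\sqrt\alpha$ leaves the constraints unchanged, so we take $\alpha=1$ from now on. In this section, we also translate and rescale the velocities so that $B$ is the unit ball.

### 5.1. Dimensions one and two

Let $\mathcal F$ be a finite family of lines in the plane, not all parallel, such that any two nonparallel lines meet in $B$. We construct a convex set that is invariant under the projections onto these lines.

List the oriented directions of the lines by increasing angles $\theta_j$, $j\in\mathbb Z$, so that $\theta_{j+m}=\theta_j+\pi$ with $m\ge2$. Put

$$t_j=(\cos\theta_j,\sin\theta_j),\qquad \nu_j=(-\sin\theta_j,\cos\theta_j),$$

so that $t_j\cdot\nu_k=\sin(\theta_j-\theta_k)$.

The convex hull of the lines of direction $t_j$ is a strip

$$\Sigma_j=\{x:\rho_j^-\le x\cdot\nu_j\le\rho_j^+\},$$

possibly of width zero. Its boundary lines $\ell_j^\pm=\{x:x\cdot\nu_j=\rho_j^\pm\}$ belong to $\mathcal F$, and $\ell_{j+m}^\pm=\ell_j^\mp$. Two nonparallel strips meet in a parallelogram with corners in $B$, which is thus contained in $B$. In particular, every line contained in a strip meets $B$.

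We say that $x$ is *in front for $j$* if $x\in\Sigma_j$, $x\cdot t_j\ge0$, and $|x|\ge1$. In that case, every $y\in B$ on the line $x+\mathbb Rt_j$ satisfies $x=y+st_j$ with $s\ge0$. Taking $y$ on $\ell_k^-$ or on $\ell_k^+$, we obtain

$$x\cdot\nu_k\le\rho_k^-\quad(j<k<j+m),\qquad x\cdot\nu_k\ge\rho_k^+\quad(j-m<k<j).\tag{5.1}$$

Let $\tau_j=\max_\pm\sqrt{1-(\rho_j^\pm)^2}$, and consider the recursion

$$x_j=f_jt_j+\rho_j^+\nu_j,\qquad f_{j+1}=\max(\tau_{j+1},\,x_j\cdot t_{j+1}).\tag{5.2}$$

The map $f_j\mapsto f_{j+1}$ has Lipschitz constant at most $|t_j\cdot t_{j+1}|<1$. Hence (5.2) has a solution of period $2m$, which we fix. Put $x_j'=f_jt_j+\rho_j^-\nu_j$. Both $x_j$ and $x_j'$ are in front for $j$.

**Lemma 5.1.** *For every $k$, we have $|x_k|\le3$ and $|x_k'|\le3$.*

*Proof.* Call $k$ a *start* if $f_k=\tau_k$. If $k$ is not a start, then $x_k$ is the projection of $x_{k-1}$ onto $\ell_k^+$. Since $x_{k-1}\cdot\nu_k\le\rho_k^-$ by (5.1), the segment $[x_{k-1},x_k]$ then contains $x_k'$. If $k$ is a start, then $|x_k'|\le\sqrt2$. It therefore suffices to bound the points $x_k$.

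*Step 1: one half-turn.* Let $z_j$ be the point of the midline of $\Sigma_j$ with $|z_j|=1$ and $z_j\cdot t_j\le0$. We claim that

$$|x_k-z_j|\le|x_j-z_j|\quad\text{if }j\le k\le j+m\text{ and none of }j+1,\dots,k\text{ is a start}.\tag{5.3}$$

The move from $x_{l-1}$ to $x_l$, for $j<l\le k$, changes only the coordinate along $\nu_l$. The point $z_j$ is in front for $j+m$. So, for $l<j+m$, (5.1) gives

$$x_{l-1}\cdot\nu_l\le x_l\cdot\nu_l\le z_j\cdot\nu_l,$$

and the distance to $z_j$ does not increase. For $l=j+m$, the point $z_j$ is on the midline of $\Sigma_l$, the point $x_l$ is on its boundary, and $x_{l-1}$ is not in its interior. Again the distance does not increase. This proves (5.3).

*Step 2: opposite points.* Let $d_j=|x_{j+m}-x_j|$, and suppose that neither $j+1$ nor $j+m+1$ is a start. By (5.1),

$$x_j\cdot\nu_{j+1}\le\rho_{j+1}^-\le\rho_{j+1}^+\le x_{j+m}\cdot\nu_{j+1}.$$

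Passing to $x_{j+1}$ and $x_{j+m+1}$ replaces the two outer numbers by $\rho_{j+1}^+$ and $\rho_{j+1}^-$, and preserves the coordinates along $t_{j+1}$. Thus $d_{j+1}\le d_j$. Equality forces $x_j\in\ell_j^+\cap\ell_{j+1}^-\subset B$, and then $j$ is a start. Since $(d_j)$ is periodic, starts must exist.

*Step 3: the bound.* Given $k$, let $s\le k$ be the last start. One of $x_s,x_s'$ lies on the unit circle, and the two are equidistant from $z_s$. Hence $|x_s-z_s|\le2$. If $k\le s+m$, then (5.3) gives $|x_k|\le3$.

Otherwise, put $j=k-m>s$. By Step 2 and (5.3),

$$d_j\le d_s\le|x_{s+m}-z_s|+|z_s-x_s|\le4.$$

Let $\omega$ be the half-width of $\Sigma_j$, and put $a=(x_j-z_j)\cdot t_j\ge0$ and $a'=(z_j-x_k)\cdot t_j$. Then

$$|x_j-z_j|^2=a^2+\omega^2,\qquad |x_k-z_j|^2=a'^2+\omega^2,\qquad d_j^2=(a+a')^2+4\omega^2.$$

If $a'<0$, then $0\le f_k\le1$, so that $|x_k|\le\sqrt2$. If $a'\ge0$, then $a'\le a$ by (5.3). Hence $|x_k-z_j|\le d_j/2\le2$, and $|x_k|\le3$. ∎

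**Lemma 5.2.** *There is a compact convex set $K$, with $0\in K\subset3B$, that is mapped into itself by the orthogonal projection onto every line of $\mathcal F$.*

*Proof.* Reversing the orientation of the plane in (5.2) gives a second periodic sequence,

$$y_j=\tilde f_jt_j+\rho_j^-\nu_j,\qquad \tilde f_j=\max(\tau_j,\,y_{j+1}\cdot t_j).$$

Put $h_j=\max(f_j,\tilde f_j)\ge0$ and $w_j^\pm=h_jt_j+\rho_j^\pm\nu_j$. Lemma 5.1, applied in both orientations, gives $|w_j^\pm|\le3$. We claim that

$$w_j^+\cdot t_{j+1}\le h_{j+1},\qquad w_{j+1}^-\cdot t_j\le h_j.\tag{5.4}$$

By symmetry, it suffices to prove the first inequality. If $h_j=f_j$, it follows from (5.2). Otherwise $h_j=\tilde f_j>\tau_j$, so $w_j^+$ is the projection of $y_{j+1}$ onto $\ell_j^+$. Let $v\in B$ be the intersection of $\ell_j^+$ and $\ell_{j+1}^-$. Since $y_{j+1}$ is in front for $j+1$, we have $y_{j+1}=v+st_{j+1}$ with $s\ge0$. Therefore

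$$w_j^+\cdot t_{j+1}=v\cdot t_{j+1}+s\,(t_j\cdot t_{j+1})^2\le y_{j+1}\cdot t_{j+1}\le h_{j+1}.$$

The inequalities (5.4) say that $w_{j+1}^--w_j^+$ is a nonnegative combination of $\nu_j$ and $\nu_{j+1}$. Also, $w_j^+-w_j^-$ is a nonnegative multiple of $\nu_j$. Fix $k$ and follow the chain $\dots,w_j^-,w_j^+,w_{j+1}^-,\dots$. The function $x\mapsto x\cdot t_k$ is nondecreasing from index $k-m$ to index $k$, and nonincreasing from index $k$ to index $k+m$. Its maximum on the chain is thus $h_k$. Consequently, the set

$$K=\{x\in3B:\ x\cdot t_k\le h_k\text{ for all }k\}$$

contains $0$ and all the points $w_j^\pm$.

The projection of a point of $K$ onto a line of $\Sigma_j$ lies in the rectangle $\Sigma_j\cap\{-h_{j+m}\le x\cdot t_j\le h_j\}$. The corners of this rectangle are $w_j^\pm$ and $w_{j+m}^\pm$, so it is contained in $K$. ∎

*Proof of Theorem 4.1, part 1.* If $n=1$, each constraint is a vertex, and we take $K=B$. If $n=2$, we apply Lemma 5.2 to the constraints. By (2.5), each $Q_i$ maps $K$ into itself. By (H2), $M$ preserves the set of fields with values in $K$. Hence all the iterates started from $0$, and their limit, take their values in $K$. ∎

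### 5.2. Dimension at least three

We assume (V+) and that $M$ is standard, and put $\tau=L^2/(4\gamma_1)\ge1$. Let $u$ be the HS flow and $\bar u$ its mean. Appendix A shows that

$$\sum_i|u_i-\bar u|^2\le\tau D(u),\qquad 0\le\big(e^{\tau(M-\mathcal I)}\big)_{ij}\le\frac{2^n}{N}.\tag{5.5}$$

**Lemma 5.3.** *We have $N^{-1}\sum_i|u_i|^2\le49\tau$.*

*Proof.* For $g_i\neq0$, put $a_i=g_i/|g_i|$, $\beta_i=b_i/|g_i|$, and $\omega_i=\min(1,|g_i|^2)$. For $g_i=0$, set these quantities to zero. Let $\sigma^2$ be the smallest eigenvalue of $\sum_i\omega_ia_ia_i^T$, and let $y$ be a corresponding unit eigenvector. Then $0<\sigma^2\le N$.

The main point is that (V+) makes the energy small whenever $\sigma$ is small. We use a classical transversal argument; see [7]. Project the convex sets $H_i\cap B$ orthogonally onto the $(n-1)$-dimensional space $y^\perp$. Any $n$ of the projections meet. By Helly's theorem, they all contain a common point $v$, and $|v|\le1$. Each $H_i$ thus contains a point $v+s_iy$ with $|s_i|\le1$, so

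$$\sum_i\omega_i(a_i\cdot v-\beta_i)^2\le\sum_i\omega_i(a_i\cdot y)^2=\sigma^2.\tag{5.6}$$

Let $\tilde u_i=\pi_i(v)$ if $|g_i|>1$, and $\tilde u_i=v$ otherwise. Since $D(\tilde u)\le2\sum_i|\tilde u_i-v|^2$, (5.5) and (5.6) give

$$E(u)\le E(\tilde u)\le2\sigma^2,\qquad \sum_i|u_i-\bar u|^2\le2\tau\sigma^2.\tag{5.7}$$

Now write

$$a_i\cdot(\bar u-v)=a_i\cdot(\bar u-u_i)+(a_i\cdot u_i-\beta_i)+(\beta_i-a_i\cdot v),$$

and take the $\ell^2$ norm with weights $\omega_i$. By (5.6) and (5.7),

$$\sigma|\bar u-v|\le\sqrt{2\tau}\,\sigma+\sqrt2\,\sigma+\sigma.$$

Hence $|\bar u|\le2+\sqrt2+\sqrt{2\tau}$. Using (5.7) and $\sigma^2\le N$, the root mean square of $u$ is at most $2+\sqrt2+2\sqrt{2\tau}\le7\sqrt\tau$. ∎

*Proof of Theorem 4.1, part 2.* Each $H_i$ meets $B$, so $|\pi_i(x)|^2\le|x|^2+1$. By (2.5) and convexity, $|Q_i(x)|^2\le|x|^2+1$ as well. Since $u$ is a fixed point of (2.4), the scalar field $\varphi_i=|u_i|^2$ satisfies $\varphi\le M(\varphi)+1$.

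The matrices $e^{t(M-\mathcal I)}$ are stochastic for $t\ge0$. So each entry of $e^{t(M-\mathcal I)}\varphi$ has derivative at least $-1$ in $t$. Integrating up to $t=\tau$ and using (5.5) and Lemma 5.3, we get

$$\varphi_i\le\tau+2^n\cdot49\tau\le50\cdot2^n\tau.$$

Thus $\|u\|_\infty\le2^{n/2+2}\gamma_1^{-1/2}L$. The iterates started from $0$ satisfy $\|u^k-u\|_\infty\le\|u\|_\infty$, so they obey twice this bound. ∎

## 6. Extremal images in dimension two

The idea is to fix the flow near $e_1$ on one side of the image, and then make it perform a half-turn around $-e_1$, which brings it near $-3e_1$.

### 6.1. Choice of the time derivative

Let $\varepsilon>0$, and consider the triangle with corners $e_1$ and $-e_1\pm\varepsilon e_2$. For $g\in\mathbb R^2$, let $\beta(g)$ be the median of the three values of $g\cdot v$ at the corners. The function $\beta$ is homogeneous of degree one. We always take $b_i=\beta(g_i)$.

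Each constraint then passes through a corner of the triangle and meets the opposite side. Any two such lines meet in the triangle. Hence (V+) holds for every image, with $c=0$ and $R=\sqrt{1+\varepsilon^2}$. Moreover,

$$|\beta(g)+g\cdot e_1|\le\varepsilon|g|,\qquad\text{and}\qquad\beta(g)=g\cdot e_1\ \text{ if }\ 2|g\cdot e_1|\le\varepsilon|g\cdot e_2|.\tag{6.1}$$

### 6.2. Images made of distant bands

A *pattern* is a finitely supported function $\phi:\mathbb Z^2\to\mathbb R$. With $\nabla$ denoting forward differences, put

$$S(\phi)=\sum_i\nabla\phi_i\,\nabla\phi_i^T,\qquad q(\phi)=\sum_i\beta(\nabla\phi_i)\,\nabla\phi_i.$$

**Lemma 6.1.** *Let $\phi_0,\dots,\phi_m$ be patterns, with $S_k=S(\phi_k)$ and $q_k=q(\phi_k)$. Assume that $S_0$ is invertible, and define*

$$z_0=S_0^{-1}q_0,\qquad z_k=(\mathcal I+S_k)^{-1}(z_{k-1}+q_k)\quad(1\le k\le m).$$

*For every $\delta>0$, there is an image on a square lattice, giving a well-posed problem with $b_i=\beta(g_i)$, such that $\|u\|_\infty>|z_m|-\delta$.*

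*Proof.* Translate the patterns so that they are supported in $\{1,\dots,W-1\}^2$ for some $W$. Their gradients are then supported in the tile $\{0,\dots,W-1\}^2$. Let $p$ be the constant in (A.1), and let $T$ be a large integer.

Choose $m+1$ bands, each made of $W$ consecutive columns. Band $0$ begins at the column $i_1=0$. For $k\ge1$, the first column of band $k$ is at distance $T^{k+1}$ to the right of the last column of band $k-1$. Let $L$ be a multiple of $W$ large enough to accommodate all the bands. Fill band $k$ with $L/W$ tiles carrying the pattern $(pWT^{-k-1})^{1/2}\phi_k$, and put $I=0$ elsewhere. The problem is well-posed because $S_0$ is invertible.

We let $T\to\infty$; the constants below do not depend on $T$ or $L$. We have $D(u)\le E(0)=O(L/T)$, and $\lambda_{ij}\ge\gamma_1$ for nearest neighbors. Hence the squared oscillations of $u$ on the tiles have sum $O(L/T)$. By the Cauchy–Schwarz inequality, the average oscillation over the tiles of a band is $O(T^{-1/2})$.

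Let $Z_k$ be the mean of $u$ on band $k$, and $U_x$ its mean on column $x$. It follows that $U_x=Z_k+o(1)$ for each column of band $k$, and that

$$\frac1L\sum_{i\in\text{band }k}(g_i\cdot u_i-b_i)g_i=pT^{-k-1}\big(S_kZ_k-q_k+o(1)\big).\tag{6.2}$$

Averaging (2.2) over a column gives, by Appendix A,

$$p\,(U_{x+1}-2U_x+U_{x-1})=\frac1L\sum_{i:\,i_1=x}(g_i\cdot u_i-b_i)g_i.\tag{6.3}$$

So $U$ is affine between bands $k-1$ and $k$, with slope

$$s_k=T^{-k-1}(Z_k-Z_{k-1}+o(1)),\qquad 1\le k\le m.$$

By the boundary conditions, the slopes $s_0$ before the first band and $s_{m+1}$ after the last one vanish. Summing (6.3) over band $k$ and using (6.2), we obtain

$$T^{k+1}(s_{k+1}-s_k)=S_kZ_k-q_k+o(1).$$

The $Z_k$ are bounded by Theorem 4.1, so $T^{k+1}s_{k+1}\to0$. Therefore $S_0Z_0=q_0+o(1)$, and $(\mathcal I+S_k)Z_k=Z_{k-1}+q_k+o(1)$ for $k\ge1$. By induction, $Z_m\to z_m$. Since $\|u\|_\infty\ge|Z_m|$, the lemma follows. ∎

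*Proof of Theorem 4.2, part 1.* We choose, in this order, $m$, the patterns $\phi_1,\dots,\phi_m$, the number $\varepsilon$, and the pattern $\phi_0$.

Let $\Pi_k$ be the orthogonal projection onto the line through $0$ with angle $k\pi/m$. Then

$$\Pi_m\cdots\Pi_1e_1=-\cos^m(\pi/m)\,e_1,$$

which tends to $-e_1$ as $m\to\infty$. Each $\Pi_k$ is a limit of matrices $(\mathcal I+S)^{-1}$ with $S$ positive definite.

Every positive definite $S$ is in turn a limit of matrices $S(\phi)$. Indeed, take a smooth, compactly supported radial function $\Phi$ with $\int\nabla\Phi\nabla\Phi^T=\mathcal I$, and put $\phi_i=(\det S)^{1/4}\Phi(hS^{1/2}i)$. Then $S(\phi)\to S$ as $h\to0$, by convergence of Riemann sums. We can thus fix $m$ and $\phi_1,\dots,\phi_m$ so that the matrix

$$G=(\mathcal I+S_m)^{-1}\cdots(\mathcal I+S_1)^{-1}$$

sends $e_1$ as close to $-e_1$ as we wish.

The recursion of Lemma 6.1 can be written as

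$$z_k+e_1=(\mathcal I+S_k)^{-1}\big(z_{k-1}+e_1+q_k+S_ke_1\big).$$

By (6.1), $|q_k+S_ke_1|\le\varepsilon\operatorname{tr}S_k$. Since the matrices $(\mathcal I+S_k)^{-1}$ have norm at most $1$,

$$|z_m+e_1-2Ge_1|\le|z_0-e_1|+\varepsilon\sum_{k=1}^m\operatorname{tr}S_k.\tag{6.4}$$

We fix $\varepsilon$ so that the last term and $R-1$ are as small as we wish.

Finally, for an integer $A\ge1$, let $\phi_0$ equal $\max(A-|i_1|,0)$ on the row $i_2=0$, and zero elsewhere. Its nonzero gradients are:

- $(1,-t)$ for the integers $0\le t<A$, once each;
- $(-1,-t)$ for the integers $1\le t\le A$, once each;
- multiples of $e_2$, among them $Ae_2$.

Thus $(S_0)_{11}=2A$, $(S_0)_{12}=A$, and $(S_0)_{22}\ge2A$, so the smallest eigenvalue of $S_0$ is at least $A$. By (6.1), only the gradients $(\pm1,-t)$ with $t<2/\varepsilon$ contribute to $q_0-S_0e_1$. This vector therefore stays bounded as $A\to\infty$, and $z_0\to e_1$.

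By (6.4), $z_m$ can be made arbitrarily close to $-3e_1$, with $R$ arbitrarily close to $1$. Lemma 6.1 concludes the proof. ∎

## 7. Extremal images in dimension $n\ge3$

For $n=3$, the image has two textured blocks separated by a blank one. Within each textured block, the constraints share a line of velocities. The two lines are skew and nearly parallel, and they come closest to each other far from all the vertices. The flow settles near that place.

*Proof of Theorem 4.2, part 2.* Put $A=10\gamma_1^{-1/2}$, so that $L\ge30A\ge300$. Let $m=\lfloor L/3\rfloor$ and

$$\chi_i=(-1)^{i_2+i_4+\dots+i_n}(1+2/L)^{i_3}.$$

Terms with an index $\ell\ge4$ are absent when $n=3$. For $\eta>0$, define

$$I_i=\begin{cases}i_1+\eta A(-1)^{i_2},&i_1<m,\\ m,&m\le i_1<2m,\\ i_1-m+\eta\,(i_3+A\chi_i),&i_1\ge2m.\end{cases}$$

For each $\ell\ge4$, also add $1$ to $I$ at the point $me_1+Le_\ell$, which lies just outside $\Lambda$. We keep $L$ fixed and take $\eta$ small. The constants in $O(\cdot)$ may depend on everything except $\eta$.

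*The constraints.* Put $\sigma_i=-2A(-1)^{i_2}$ for $i_1<m$, and $\sigma_i=-2A\chi_i$ for $i_1\ge2m$. Then $2A\le|\sigma_i|\le15A$ and $\sigma_{i+e_2}=-\sigma_i$. The forward differences are as follows:

- For $i_1\le m-2$ (the left block), $g_i=e_1+\eta\sigma_ie_2$.
- For $i_1=m-1$, $g_i=(1+\eta\sigma_i/2)e_1+\eta\sigma_ie_2$.
- For $i=me_1+(L-1)e_\ell$ with $\ell\ge4$, $g_i=e_\ell$.
- For $i_1=2m-1$, $g_i=\eta(i_3+A\chi_i)e_1$.
- For $i_1\ge2m$ (the right block), $g_i=e_1+\eta e_3+\eta\sigma_i(e_2-e_3/L+e_4+\dots+e_n)$.

All the other gradients vanish. Take $b_i=-\eta\sigma_i$ in the right block and $b_i=0$ elsewhere, and write

$$X(v)=1+v_2-v_3/L+v_4+\dots+v_n.$$

For small $\eta$, every constraint has one of the following forms, with $|\kappa|\le15A$:

$$\text{(a)}\ \ v_1+\eta\kappa v_2=0,\qquad\text{(b)}\ \ v_1+\eta v_3+\eta\kappa X(v)=0,\qquad\text{(c)}\ \ v_\ell=0\ \ (\ell\ge4).$$

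The gradients of the left block span the plane of $e_1$ and $e_2$. Those of type (c) are $e_4,\dots,e_n$, and those of the right block have a nonzero third component. So the problem is well-posed.

*Verification of (V+).* Take $n$ constraints. If some constraint $v_\ell=0$ of type (c) is not among them, then $-e_\ell$ satisfies them all. Otherwise, at most three are of type (a) or (b), so one of these two types occurs at most once.

- The points $se_3$ satisfy all the constraints of types (a) and (c). A given constraint of type (b) holds for $s=-\kappa/(1-\kappa/L)$.
- The points $-\eta se_1+(s/L-1)e_2+se_3$ satisfy all the constraints of types (b) and (c). A given constraint of type (a) holds for $s=-\kappa/(1-\kappa/L)$.

In both cases $|s|\le30A$. Hence, for small $\eta$, (V+) holds with $c=0$ and $R=32A$.

*The energy.* Let $\psi$ be $0$ on $[0,m]$, $1$ on $[2m,L]$, and affine in between. The field

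$$\tilde u_i=Le_3-\eta L\,\psi(i_1)\,e_1$$

satisfies every constraint, except on the layer $i_1=2m-1$, where its residuals $g_i\cdot\tilde u_i-b_i$ are $O(\eta^2)$. By (A.2), $D(\tilde u)=p\eta^2NL/m\le2\eta^2N$. Hence, for small $\eta$,

$$E(u)\le3\eta^2N.\tag{7.1}$$

Let $h$ be the value of $u$ at the origin. By (7.1) and (H3), $u_i=h+O(\eta)$ for all $i$. The residuals of the constraints (c) then give $h_\ell=O(\eta)$ for $\ell\ge4$.

*Location of the flow.* Let $r_i=g_i\cdot u_i-b_i$. The left and right blocks each contain at least $(m-1)\lfloor L/2\rfloor L^{n-2}\ge N/9$ disjoint pairs $\{i,j\}$ with $j=i+e_2$. For these pairs, $\lambda_{ij}\ge\gamma_1$. By (7.1), each block therefore contains a pair with

$$r_i^2+r_j^2+|u_i-u_j|^2\le27\eta^2/\gamma_1.$$

For such a pair,

$$|r_i-r_j-(u_i-u_j)\cdot e_1|\le9\gamma_1^{-1/2}\eta=0.9\,A\eta.$$

The expression inside the absolute value is $2\eta\sigma_ih_2+O(\eta^2)$ in the left block, and $2\eta\sigma_iX(h)+O(\eta^2)$ in the right block. As $|\sigma_i|\ge2A$, both $|h_2|$ and $|X(h)|$ are at most $0.225+O(\eta)$. Consequently,

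$$h_3/L=1+h_2-X(h)+O(\eta)\ge0.55-O(\eta).$$

For small $\eta$, we conclude that $|u_i|\ge L/2=\gamma_1^{1/2}LR/640$ for every $i$. ∎

## 8. Conclusion

For a well-posed planar problem, a disc containing all the intersections of constraints, enlarged by the factor $3$, contains the HS flow. No smaller factor suffices. From dimension three on, under (V+) and for a fixed standard discrete Laplacian, the best factor on a cubic lattice is of the order of its side.

These are worst-case statements. The radius $R$ can be large when two gradients are nearly parallel, and our extremal images use very small contrasts. We have not determined the best factors for images of a fixed bit depth.

## Appendix A

Let $M$ be standard. If $u_i=U_{i_1}$ depends only on the first coordinate, then (2.1) gives

$$M(u)_i-u_i=p\,(U_{i_1+1}-2U_{i_1}+U_{i_1-1}),\qquad p=\sum_{s:\,s_1=1}\gamma_{\|s\|_1}\in[\gamma_1,\tfrac12],\tag{A.1}$$

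with $U_{-1}=U_0$ and $U_{N_1}=U_{N_1-1}$. Since $D(u)=\sum_iu_i\cdot(u_i-M(u)_i)$, such a field satisfies

$$D(u)=p\,\frac{N}{N_1}\sum_{x=0}^{N_1-2}|U_{x+1}-U_x|^2.\tag{A.2}$$

The symmetric operator $M$ preserves the subspace of these fields. It therefore commutes with the orthogonal projection onto this subspace, which is averaging over the sets $\{i_1=x\}$. This justifies (6.3).

We now prove (5.5). For integers $0\le k_\ell<N_\ell$, put $\xi_\ell=\pi k_\ell/N_\ell$. The functions $\prod_\ell\cos(\xi_\ell(i_\ell+\frac12))$ form an orthogonal basis of the scalar fields. They take the same value at $i+s$ and at $[i+s]$. So they are eigenfunctions of $M$, with eigenvalues

$$\mu_k=\sum_s\gamma_{\|s\|_1}\prod_\ell\cos(s_\ell\xi_\ell).$$

Keeping only the terms $s=\pm e_\ell$ in $1-\mu_k$, we find

$$1-\mu_k\ge2\gamma_1\sum_\ell(1-\cos\xi_\ell)\ge4\gamma_1|k|^2/L^2=|k|^2/\tau.$$

This gives the first inequality of (5.5).

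The square of the normalized eigenfunction of index $k$ is at most $2^{\#\{\ell:\,k_\ell\ne0\}}/N$. The entries of $e^{\tau(M-\mathcal I)}$ are nonnegative, since those of $M$ are, and they are at most

$$\frac1N\Big(1+2\sum_{k\ge1}e^{-k^2}\Big)^n\le\frac{2^n}N.$$

## Appendix B

The planar bound does not require a quadratic energy. The proof below is the truncation argument used for convex hull properties; see, for instance, [8].

**Corollary B.1.** *Let $n=2$, and assume well-posedness and (V). Let $\mathcal E(u)$ be a continuous function of the numbers $|g_i\cdot u_i-b_i|$ and $|u_i-u_j|$, nondecreasing in each of them. Then $\mathcal E$ has a global minimizer with $\|u-c\|_\infty\le3R$.*

*Proof.* Normalize $B$ to be the unit ball, and let $\Pi$ be the nearest-point map onto the set $K$ of Lemma 5.2. If $x\in H_i$, then $\pi_i(\Pi x)$ belongs to $K$ and is at least as close to $x$ as $\Pi x$ is. Hence $\Pi(H_i)\subset H_i$. Since $\Pi$ is nonexpansive, applying it to every $u_i$ increases neither the distances from $u_i$ to $H_i$ nor the numbers $|u_i-u_j|$. It thus suffices to minimize $\mathcal E$ over the compact set $K^N$. ∎

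This covers, for example, an $L^1$ data term with isotropic vectorial total variation.

*Remark.* For $n=3$, condition (V) alone gives no bound, even on a fixed lattice. Take a $4\times1\times1$ lattice, a standard $M$, $\alpha=1$, and the successive constraints

$$v_1-v_2-\eta v_3=0,\qquad v_1=1,\qquad v_1-v_2=0,\qquad v_1=-1.$$

The only vertices are $\pm(1,1,0)$. Whatever the first component of $u$, uniform second and third components cancel the first and third residuals at no cost. Minimizing the remaining terms gives the first components $(t,t,0,-t)$, with $t=1/(1+p)$. The second component is then $0$, and the third is $t/\eta$, which is unbounded as $\eta\to0$.
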